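# A short proof of the linear convergence of an inexact ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng and Tian proved that the alternating direction method of multipliers (ADMM) retains a global linear rate when its first subproblem is stopped by a criterion built from the previous iterates. Their theorem assumes that the first objective is strongly convex, that its gradient is Lipschitz at the solution, and that its constraint operator is surjective. We give a short, self-contained proof in Hilbert spaces, under the same assumptions and with a convergence factor at least as good. The proof consists of a one-step estimate, obtained by completing a square, and one induction. Under the same assumptions, this estimate also yields linear convergence for an earlier residual-reduction criterion, over the parameter range considered by Feng and Tian, who left that question open.

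**Keywords:** convex optimization, inexact alternating direction method of multipliers, inexactness criterion, linear convergence rate

**AMS subject classifications:** 65K10, 90C25

## 1 Introduction

We consider the separable problem

$$\min_{u\in\mathcal U,\ z\in\mathcal Z}\ J(u)+R(z)\quad\text{s.t.}\quad Au+Bz=b. \tag{1.1}$$

Here $\mathcal U,\mathcal Z,\mathcal H$ are real Hilbert spaces, $A:\mathcal U\to\mathcal H$ and $B:\mathcal Z\to\mathcal H$ are non-zero bounded linear operators, and $b\in\mathcal H$. The functional $J$ is differentiable and strongly convex, and $R$ is proper and convex. For $\beta>0$, the augmented Lagrangian is

$$L_\beta(u,z,\lambda)=J(u)+R(z)-(\lambda,Au+Bz-b)+\frac\beta2\|Au+Bz-b\|^2 .$$

The ADMM [5, 7] minimizes $L_\beta$ in $u$ and $z$ in turn and then updates $\lambda$. When the first minimization is expensive, one uses the inexact scheme

$$\begin{cases}u^{k+1}\approx\arg\min_u L_\beta(u,z^k,\lambda^k),\\ z^{k+1}\in\arg\min_z L_\beta(u^{k+1},z,\lambda^k),\\ \lambda^{k+1}=\lambda^k-\beta(Au^{k+1}+Bz^{k+1}-b),\end{cases} \tag{1.2}$$

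and measures the quality of $u^{k+1}$ by the residual

$$e_k(u)=DJ(u)-A^*\big(\lambda^k-\beta(Au+Bz^k-b)\big). \tag{1.3}$$

We write $v=(z,\lambda)$ and use the seminorm $\|v\|_H^2=\beta\|Bz\|^2+\beta^{-1}\|\lambda\|^2$.

For the exact ADMM, several proofs of linear convergence are known when $J$ is strongly convex with Lipschitz gradient and $A$ is surjective. Deng and Yin [1] combine a descent inequality with separate bounds on the primal and dual errors. Another route views the ADMM as Douglas–Rachford splitting for the dual problem [2]. It goes back to Lions and Mercier [11], and Giselsson and Boyd [6] used it to obtain tight rates. For invertible $A$, Nishihara et al. [12] certify rates through a $4\times4$ matrix inequality.

Linear rates for various inexact schemes can be found in [4, 9, 13]. In particular, Song et al. [13] treat a parabolic control problem with prescribed geometric tolerances. They prove a contraction for the exact step and then compare each inexact step with an exact one.

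### 1.1 Motivations and goals

Yue et al. [14] and Glowinski et al. [8] proposed, for problems with quadratic $J$, to stop the inner iteration once the residual has decreased by a fixed factor. Feng and Tian [3] extended this criterion to (1.1) in the form

$$\|e_k(u^{k+1})\|\le\sigma\|e_k(u^k)\|,\qquad 0<\sigma<\frac{\sqrt{2\alpha}}{\sqrt{2\alpha}+\sqrt\beta\,\|A\|}, \tag{1.4}$$

where $\alpha$ is the strong convexity modulus of $J$. They obtained an $O(1/K)$ rate and left linear convergence open [3, Remark 2.9]. They then introduced a new criterion, which uses (1.4) for $k\le K_0$ and afterwards requires

$$\|e_k(u^{k+1})\|^2\le\varepsilon\bar\sigma^k\sum_{i=1}^k\|v^{i-1}-v^i\|_H^2,\qquad k\ge K_0+1, \tag{1.5}$$

with $K_0\ge0$, $\varepsilon>0$ and $\bar\sigma\in(0,1)$. Their main result [3, Theorem 3.4] is that this criterion gives global linear convergence under Assumptions 1–3 below.

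The tolerance in (1.5) depends on the whole trajectory, so results for prescribed tolerances do not apply directly. The proof in [3] has four stages: a variational inequality estimate, a preliminary summability argument, a perturbed contraction with five auxiliary parameters, and a geometric summation in three cases.

Our first goal is a simpler proof of this theorem. It rests on two observations.

1. The primal and dual errors need not be estimated separately. If $s$ is their suitably scaled sum after a step, then the new squared error is at most $\|s\|^2$, while the old one is exactly $\|s+a\|^2+\|s-p\|^2$. Here $a$ and $p$ are controlled by the $u$-subproblem alone. Completing the square in $s$ gives the contraction, with the residual already included.
2. Convergence need not be proved first. One induction gives the rate relative to the accumulated error, and that estimate itself bounds the accumulated error.

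Compared with the arguments above, this one needs no variational inequality, conjugate functional, matrix certificate or auxiliary exact step. The vector $s$ is the error in the classical Douglas–Rachford variable [2, 6, 11], and $p$ is the error in the auxiliary multiplier of He and Yuan [10]. The induction is of the usual discrete Gronwall type. Our contribution is the direct argument that these ingredients permit.

Our second goal is to show that, under Assumptions 1–3, the same one-step estimate gives linear convergence for the original criterion (1.4).

### 1.2 Organization

Section 2 states the assumptions and the relations satisfied by one step of (1.2). Section 3 proves the theorem of Feng and Tian. Section 4, on which that proof does not depend, treats the criterion (1.4). Section 5 concludes.

## 2 One step of the inexact ADMM for the problem (1.1)

As in [3], we take as given a sequence generated by (1.2) and a point $(u^*,z^*,\lambda^*)$ with

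$$DJ(u^*)=A^*\lambda^*,\qquad B^*\lambda^*\in\partial R(z^*),\qquad Au^*+Bz^*=b. \tag{2.1}$$

These conditions are the variational inequality [3, (2.6)] written componentwise. The following assumptions are those of [3].

**Assumption 1.** *There is $\alpha>0$ such that $(DJ(u_1)-DJ(u_2),u_1-u_2)\ge\alpha\|u_1-u_2\|^2$ for all $u_1,u_2\in\mathcal U$.*

**Assumption 2.** *There is $\kappa>0$ such that $\|DJ(u)-DJ(u^*)\|\le\kappa\|u-u^*\|$ for all $u\in\mathcal U$.*

**Assumption 3.** *The operator $A$ is surjective.*

By the open mapping theorem, $m:=\inf_{\|\lambda\|=1}\|A^*\lambda\|^2$ is positive. In finite dimensions, $m=\lambda_{\min}(AA^*)$. We define

$$x^k=\frac{\lambda^k-\lambda^*}{\sqrt\beta},\qquad y^k=\sqrt\beta\,B(z^k-z^*),\qquad \eta_k=\|e_k(u^{k+1})\|,$$

and

$$E_k=\|v^k-v^*\|_H^2=\|x^k\|^2+\|y^k\|^2 .$$

For a fixed $k\ge0$, we abbreviate

$$d=u^{k+1}-u^*,\qquad a=\sqrt\beta\,Ad,\qquad s=x^{k+1}+y^{k+1},\qquad p=s-y^k .$$

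**Lemma 2.1.** *Under Assumptions 1–3, every step of (1.2) satisfies*

$$E_k=\|s+a\|^2+\|s-p\|^2,\qquad E_{k+1}\le\|s\|^2, \tag{2.2}$$

$$(a,p)\ge\alpha\|d\|^2-\eta_k\|d\|,\qquad \|a\|^2+\|p\|^2\le\beta\|A\|^2\|d\|^2+\frac{(\kappa\|d\|+\eta_k)^2}{\beta m}. \tag{2.3}$$

*Proof.* Since $b=Au^*+Bz^*$, the multiplier update reads $x^k=s+a$, and $y^k=s-p$ by definition. The optimality condition for $z^{k+1}$ is $B^*\lambda^{k+1}\in\partial R(z^{k+1})$, so the monotonicity of $\partial R$ gives $(x^{k+1},y^{k+1})\ge0$. This proves (2.2).

Inserting $p=x^k-a-y^k$ and (2.1) into (1.3) gives

$$\sqrt\beta\,A^*p=DJ(u^{k+1})-DJ(u^*)-e_k(u^{k+1}).$$

Taking the inner product with $d$ yields the first inequality in (2.3). Taking norms yields $\sqrt{\beta m}\,\|p\|\le\kappa\|d\|+\eta_k$, and hence the second. □

## 3 Global linear convergence rate

### 3.1 A one-step estimate

Set

$$\delta_*=\frac{2\alpha}{\beta\|A\|^2+\kappa^2/(\beta m)} .$$

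Since $\alpha\le\kappa$ and $m\le\|A\|^2$, the arithmetic–geometric mean inequality gives $\delta_*\le1$. The next estimate involves no inexactness criterion.

**Lemma 3.1.** *Under Assumptions 1–3, for each $\delta\in(0,\delta_*)$ there is $c>0$ such that*

$$(1+\delta)E_{k+1}\le E_k+c\,\eta_k^2,\qquad k\ge0. \tag{3.1}$$

*Proof.* We use (2.2) and complete the square in $s$:

$$\begin{aligned}E_k-(1+\delta)E_{k+1}&\ge(1-\delta)\|s\|^2+2(s,a-p)+\|a\|^2+\|p\|^2\\ &\ge\|a\|^2+\|p\|^2-\frac{\|a-p\|^2}{1-\delta}=\frac{2(a,p)-\delta(\|a\|^2+\|p\|^2)}{1-\delta}.\end{aligned}$$

By (2.3), the last numerator is at least

$$2\alpha\Big(1-\frac\delta{\delta_*}\Big)\|d\|^2-2\Big(1+\frac{\delta\kappa}{\beta m}\Big)\eta_k\|d\|-\frac{\delta}{\beta m}\eta_k^2 .$$

This quadratic in $\|d\|$ has a positive leading coefficient. Its minimum is $-\eta_k^2$ times a positive constant independent of $k$, and (3.1) follows. □

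### 3.2 Linear convergence under the criterion (1.5)

**Theorem 3.2** (cf. [3, Theorem 3.4]). *Let Assumptions 1–3 hold, and let the iterates of (1.2) satisfy (1.5). For every $\hat\sigma\in[\bar\sigma,1)$ with $\hat\sigma>1/(1+\delta_*)$, there is $C>0$ such that*

$$\|v^{k+1}-v^*\|_H^2\le C\hat\sigma^{k+1},\qquad k\ge K_0+1. \tag{3.2}$$

*Proof.* Choose $\delta\in(0,\delta_*)$ with $q:=1/(1+\delta)<\hat\sigma$, and put $S_k=E_0+\dots+E_k$. Since $\|v^{i-1}-v^i\|_H^2\le2E_{i-1}+2E_i$, the criterion (1.5) gives $\eta_k^2\le4\varepsilon\hat\sigma^kS_k$. Thus, by Lemma 3.1,

$$E_{k+1}\le qE_k+4c\varepsilon\hat\sigma^kS_k,\qquad k\ge K_0+1 .$$

Let $M=\max\{\hat\sigma^{-K_0-1},\,4c\varepsilon/(\hat\sigma-q)\}$. The inequality $E_k\le M\hat\sigma^kS_k$ holds for $k=K_0+1$, because $E_k\le S_k$. If it holds for some $k\ge K_0+1$, then

$$E_{k+1}\le(qM+4c\varepsilon)\hat\sigma^kS_k\le M\hat\sigma^{k+1}S_k, \tag{3.3}$$

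so it also holds for $k+1$. Hence (3.3) is valid for all $k\ge K_0+1$.

Adding $S_k$ to (3.3) gives $S_{k+1}\le(1+M\hat\sigma^{k+1})S_k$. Since $\prod_k(1+M\hat\sigma^k)<\infty$, the sequence $\{S_k\}$ is bounded, and (3.3) yields (3.2). □

**Remark 3.3.** Theorem 3.2 also contains the finer estimate [3, (3.13)]. That estimate has the factor $\max\{\bar\sigma,\sigma_1\}$, where $\sigma_1=1/(1+C_1)$ and

$$C_1=(2\alpha-\gamma)\min\Big\{\frac{(1-\mu_3)(1-\mu_0)}{\beta\|A\|^2},\ \frac{\mu_3(1-\mu_1)\beta m}{\kappa^2}\Big\}$$

for certain $\gamma\in(0,2\alpha)$ and $\mu_0,\mu_1,\mu_3\in(0,1)$. For every such choice,

$$C_1<2\alpha\min\Big\{\frac{1-\mu_3}{\beta\|A\|^2},\ \frac{\mu_3}{\kappa^2/(\beta m)}\Big\}\le\delta_* .$$

Therefore $\hat\sigma=\max\{\bar\sigma,\sigma_1\}$ is admissible in (3.2), and the additional factor linear in $k$ that appears in [3] when $\bar\sigma=\sigma_1$ is unnecessary. Nothing is required of the residuals for $k\le K_0$.

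We do not claim that $\delta_*$ is optimal. For the exact ADMM with a globally Lipschitz gradient, sharper constants are given in [1, 6].

**Remark 3.4.** The same rate holds for $u^k$. Since $a+p=x^k-y^k$, we have $(a,p)\le\frac14\|a+p\|^2\le\frac12E_k$. Then (2.3) and Young's inequality give

$$\|u^{k+1}-u^*\|^2\le\frac{E_k}{\alpha}+\frac{\eta_k^2}{\alpha^2}. \tag{3.4}$$

By the proof of Theorem 3.2, both terms on the right are $O(\hat\sigma^k)$. If $B$ is bounded below, then (3.2) also gives $\|z^k-z^*\|^2=O(\hat\sigma^k)$.

## 4 Linear convergence under the original inexactness criterion

We now answer the question in [3, Remark 2.9] under Assumptions 1–3. The proof combines Lemma 3.1 with a recursion for the residual. This recursion is a variant of [3, (2.8)], whose analysis follows [8, 14].

**Theorem 4.1.** *Let Assumptions 1–3 hold, and let the iterates of (1.2) satisfy (1.4) for all $k\ge0$, with a fixed $\sigma$. Then there are $C>0$ and $\rho\in(0,1)$ such that*

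$$\|v^k-v^*\|_H^2+\|u^{k+1}-u^*\|^2+\|e_k(u^{k+1})\|^2\le C\rho^k,\qquad k\ge1 .$$

*Proof.* Fix $k\ge1$ and put $t=s+a-p$. The identity in (2.2) can be written as $E_k=\|s\|^2+\|t\|^2+2(a,p)$. By (2.3), $2(a,p)\ge-\eta_k^2/(2\alpha)$. Hence

$$E_{k+1}+\|t\|^2\le E_k+\frac{\eta_k^2}{2\alpha}. \tag{4.1}$$

Let $\Delta x=x^{k+1}-x^k$ and $\Delta y=y^{k+1}-y^k$, so that $\Delta x+\Delta y=-t$. Since $k\ge1$, we have $B^*\lambda^j\in\partial R(z^j)$ for both $j=k$ and $j=k+1$. Thus $(\Delta x,\Delta y)\ge0$, and so $\|\Delta y-\Delta x\|\le\|t\|$. Moreover, (1.3) gives

$$e_{k+1}(u^{k+1})=e_k(u^{k+1})+\sqrt\beta\,A^*(\Delta y-\Delta x).$$

Set $\theta=\sigma\sqrt\beta\,\|A\|/(1-\sigma)$. The criterion (1.4) at step $k+1$ yields $\eta_{k+1}\le\sigma\eta_k+(1-\sigma)\theta\|t\|$. By convexity of the square,

$$\eta_{k+1}^2\le\sigma\eta_k^2+(1-\sigma)\theta^2\|t\|^2. \tag{4.2}$$

The upper bound on $\sigma$ in (1.4) says precisely that $\nu:=\theta^{-2}-(2\alpha)^{-1}$ is positive. Multiplying (4.2) by $\omega:=1/((1-\sigma)\theta^2)$ and adding (4.1), we obtain

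$$E_{k+1}+\omega\eta_{k+1}^2\le E_k+(\omega-\nu)\eta_k^2 .$$

Now take $\delta$ and $c$ from Lemma 3.1, and add (3.1) multiplied by $\tau:=\nu/(2c)$:

$$(1+\tau+\tau\delta)E_{k+1}+\omega\eta_{k+1}^2\le(1+\tau)E_k+\Big(\omega-\frac\nu2\Big)\eta_k^2 .$$

Consequently, $\Phi_k:=(1+\tau+\tau\delta)E_k+\omega\eta_k^2$ satisfies $\Phi_{k+1}\le\rho\Phi_k$ for $k\ge1$, with

$$\rho=\max\Big\{\frac{1+\tau}{1+\tau+\tau\delta},\ 1-\frac{\nu}{2\omega}\Big\}<1 .$$

This bounds $E_k$ and $\eta_k^2$. The bound for $u^{k+1}$ follows from (3.4), which uses no inexactness criterion. □

## 5 Conclusions

Under Assumptions 1–3, a single step of the inexact ADMM satisfies the perturbed contraction (3.1), which follows from the optimality conditions by completing a square. One induction then proves the linear convergence theorem of Feng and Tian, with no loss in the convergence factor. Under the same assumptions, (3.1) also shows that the original criterion (1.4) already guarantees a linear rate.
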